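\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\def\1{\mathbf{1}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}

\title{\LARGE \bf Deadbeat expanders in the average consensus problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When $N=\nu^k$ agents may each read $\nu$ positions per step, the de Bruijn strategy computes their average in the minimal number $k$ of steps. In the worst case, however, it does not reduce the Euclidean disagreement at all before the last step. For every $\nu\ge2$, $\rho\in(\nu^{-1/2},1)$ and $\tau>1/\log_\nu(\nu\rho^2)$, we prove that there is a time-invariant strategy of the same size and degree that reaches the exact average in $\tau k+O(1)$ steps and multiplies the disagreement by $O(\rho^t)$ in $t$ steps, with constants independent of $N$. No family of linear strategies has $\rho<\nu^{-1/2}$ or $\tau<1$. Between these extremes, the threshold for $\tau$ is sharp among strategies that reach consensus by merging clusters of agents.
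\end{abstract}

\section{Introduction}

Distributed averaging is a basic routine in vehicle coordination, sensor fusion and decentralized optimization \cite{OM04,XB04}. Each agent repeatedly replaces its position by a linear combination of a few positions, and all agents should end at the mean of the initial ones. When the network can be designed, one asks for the best network in which every agent reads at most $\nu$ positions.

Two answers have been developed. The first aims at exact agreement. Delvenne, Carli and Zampieri \cite{DCZ} showed that, for $N=\nu^k$ agents, the de Bruijn graph yields the average in $k$ steps, that no strategy is quicker, and that its expected LQR cost is small. Other roots of the all-ones matrix are studied in \cite{TVD}, and time-varying finite-time schemes in \cite{HJOV,Tak,NJYU,JNUY}. The second answer aims at a worst-case contraction that does not deteriorate with $N$, and leads to expander graphs \cite{KAM,Song}. The best possible rate, $\nu^{-1/2}$ per step, is achieved up to a polynomial factor by almost-normal Ramanujan digraphs, such as non-backtracking walks on non-bipartite Ramanujan graphs \cite{LP,Par}.

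Each answer lacks the merit of the other. Large almost-normal digraphs never reach the exact average. The de Bruijn graph has edge expansion of order $1/\log N$, and is a standard example of a digraph with perfect eigenvalues that is not an expander \cite{DT,MS}. For some initial positions its disagreement keeps its full norm during $k-1$ steps. Moreover, an arbitrarily small fixed error on its weights can drive its essential spectral radius to one as $N$ grows.

In this paper we show that a single sparse matrix can have both merits. Take any $\nu\ge2$ and any $\rho\in(\nu^{-1/2},1)$, and let
\begin{equation}\label{eq:taustar}
\tau^*(\rho)=\frac{1}{\log_\nu(\nu\rho^2)} .
\end{equation}
For every $\tau>\tau^*(\rho)$ and every $N=\nu^k$, we obtain a strategy with equal weights $1/\nu$ that contracts at rate $\rho$, uniformly in $N$, and terminates in $\tau\log_\nu N+O(1)$ steps. Thus exact termination in logarithmic time is compatible with every rate above the universal limit $\nu^{-1/2}$. At the other end, the time $(1+\varepsilon)\log_\nu N+O(1)$ is compatible with expansion, already for $\nu=2$. To our knowledge, no family of fixed matrices of bounded degree was previously known both to terminate and to expand.

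We also prove that $\tau^*(\rho)$ cannot be lowered, even with negative weights, by strategies that merge clusters of agents, as the de Bruijn strategy and ours do. Whether other strategies can lower it is left open. Our proofs establish existence, and the constants in the general construction are very large. For composite $\nu$ we therefore also give a simpler construction, with small constants, that contracts at every single step.

The methods have several sources. Building expanders by repeated coverings is an idea of Bilu and Linial \cite{BL}, made optimal for bipartite graphs in \cite{MSS1,HPS}. We also use the theorem behind the solution of the Kadison--Singer problem \cite{MSS2} and Krieger's marker argument \cite{Kri}.

Section II collects notation and two quoted results. Section III states the problem. The simpler construction is in Section IV and the general one in Section V. Section VI contains the lower bound and a comparison with the de Bruijn strategy. Section VII deals with the LQR cost, and Section VIII lists open questions.

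\section{Preliminaries on graphs and matrices}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\1$, the indicator vector of a set $X$ is $\1_X$, and $E=\frac1N\1\1^T$. Vectors are identified with functions on their index set. A nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.

A bipartite graph, possibly with multiple edges, is \emph{$(\nu,d)$-biregular} if its left vertices have degree $\nu$ and its right vertices have degree $d$. Its \emph{singular values} are those of the matrix that counts the edges between each left and each right vertex. The largest is $\sqrt{\nu d}$, and it is simple exactly when the graph is connected. An \emph{$r$-covering} is obtained by replacing every vertex by $r$ copies, and every edge by a perfect matching between the copies of its endpoints. A covering inherits the singular values of the original graph, and its other singular values are called \emph{new}.

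The first result we quote is the biregular case of \cite[Corollary 1.3]{HPS}. The bound in it is the spectral radius of the biregular tree.

\begin{lemma}[Hall, Puder, Sawin]\label{lem:HPS}
Let $\nu,d,r\ge2$. Every connected $(\nu,d)$-biregular graph has an $r$-covering whose new singular values are at most $\sqrt{\nu-1}+\sqrt{d-1}$.
\end{lemma}

The second is \cite[Theorem 1.4]{MSS2}.

\begin{lemma}[Marcus, Spielman, Srivastava]\label{lem:MSS}
Let $\xi_1,\dots,\xi_s$ be independent, finitely supported random vectors in $\C^D$, with $\sum_i\mathbb{E}\,\xi_i\xi_i^*=I$ and $\mathbb{E}\|\xi_i\|^2\le\epsilon$ for all $i$. Then $\|\sum_i\xi_i\xi_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.
\end{lemma}

\section{Problem formulation}

We use the model of \cite{DCZ}. The positions of $N$ agents form a vector that evolves by $x(t+1)=Mx(t)$. A real matrix $M$ is a \emph{strategy} of degree $\nu$ if
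\begin{itemize}
\item[(A)] $M\1=\1$ and $\1^TM=\1^T$;
\item[(B)] no row of $M$ has more than $\nu$ nonzero entries.
\end{itemize}
The disagreement $\Delta(t)=x(t)-Ex(0)$ equals $(M^t-E)\Delta(0)$. The strategy is \emph{deadbeat in $T$ steps} if $M^T=E$.

A family of strategies of degree $\nu$, with $N$ unbounded, has \emph{uniform rate} $\rho$ if there is one constant $C\ge1$ such that all its members satisfy
\begin{equation}\label{eq:rate}
\|M^t-E\|\le C\rho^t\qquad\text{for all }t\ge0 .
\end{equation}
The essential spectral radius describes the same inequality when $C$ may depend on $N$, and so it ignores the transient. A standard estimate limits both $T$ and $\rho$.

\begin{proposition}\label{prop:universal}
Every strategy satisfies $\|M^t-E\|^2\ge\nu^{-t}-1/N$. Hence a deadbeat strategy needs at least $\log_\nu N$ steps, and a uniform rate is at least $\nu^{-1/2}$.
\end{proposition}

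\begin{proof}
A row of $M^t$ has at most $\nu^t$ nonzero entries, which sum to one, so its squared norm is at least $\nu^{-t}$. Therefore
$$N\|M^t-E\|^2\ge\|M^t-E\|_F^2=\|M^t\|_F^2-1\ge N\nu^{-t}-1.$$
For the last claim, let $N\to\infty$ and then $t\to\infty$ in \eqref{eq:rate}.
\end{proof}

We call a strategy \emph{merging in $T$ steps} if there are partitions $\mathcal P_0,\dots,\mathcal P_T$ of the agents into clusters such that
\begin{itemize}
\item[(C)] $\mathcal P_0$ consists of singletons and $\mathcal P_T$ of one cluster;
\item[(D)] if $t<T$ and $x$ is constant on each cluster of $\mathcal P_t$, then $Mx$ is constant on each cluster of $\mathcal P_{t+1}$.
\end{itemize}
Then $M^Tx$ is constant for all $x$, so $M^T=E$ by (A). Conversely, a deadbeat strategy is merging in the same time whenever the distinct rows of each power $M^t$ are linearly independent: let $\mathcal P_t$ group the agents with equal rows in $M^t$. The notion is a weighted analogue of a definite automaton \cite{PRS}.

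\begin{example}\label{ex:dB}
Let $\Sigma=\Z/\nu\Z$, and index the agents by the words of $\Sigma^k$. The de Bruijn strategy $B$ is
$$(Bf)(b_1\dots b_k)=\frac1\nu\sum_{a\in\Sigma}f(b_2\dots b_ka).$$
It is merging in $k$ steps, with $\mathcal P_t$ determined by the last $k-t$ letters. If $f(b)=\phi(b_1)$ has mean zero, then $(B^tf)(b)=\phi(b_{t+1})$ for $t<k$. So $\|B^t-E\|=1$ for all $t<k$, and the family has no uniform rate below one.
\end{example}

\section{Covering strategies}

In this section $\nu=rd$ with $r,d\ge2$. The factor $r$ will serve to merge clusters and the factor $d$ to contract.

Let $V_j$ be the set of words of length $j$ on $r$ letters. We build connected $(\nu,d)$-biregular graphs $\Gamma_j$ with left side $V_{j-1}$ and right side $V_j$. In $\Gamma_1$ the empty word is joined to each letter by $d$ parallel edges, so its only singular value is $\sqrt{\nu d}$. The graph $\Gamma_{j+1}$ is an $r$-covering of $\Gamma_j$ given by Lemma \ref{lem:HPS}, where the copies of a word are named by appending a letter. Since
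$$\nu d-(\sqrt{\nu-1}+\sqrt{d-1})^2=\big(\sqrt{(\nu-1)(d-1)}-1\big)^2$$
is positive, $\Gamma_{j+1}$ is again connected.

The \emph{covering strategy} has the $N=r^k$ words of $V_k$ as agents. Agent $y_1\dots y_k$ takes the mean of the positions of the $\nu$ neighbours, counted with multiplicity, of the left vertex $y_1\dots y_{k-1}$ of $\Gamma_k$.

\begin{proposition}\label{prop:cover}
The covering strategy is nonnegative, satisfies (A) and (B), is merging in $\log_rN$ steps, and has
$$\|M-E\|\le\sigma:=\frac{\sqrt{\nu-1}+\sqrt{d-1}}{\sqrt{\nu d}}<1 .$$
In particular, \eqref{eq:rate} holds with $C=1$ and $\rho=\sigma$.
\end{proposition}

\begin{proof}
We have $M=UD/\nu$, where $D$ is the edge-counting matrix of $\Gamma_k$ and $U$ repeats every row $r$ times. Each row of $M$ has at most $\nu$ nonzero entries and sums to one. Each column sums to $rd/\nu=1$.

Since $U^TU=rI$, the nonzero singular values of $M$ are those of $D$ multiplied by $\sqrt r/\nu=1/\sqrt{\nu d}$. One of them is $1$, with singular vectors proportional to $\1$. All the others are new in some covering of the tower, hence at most $\sigma$.

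Let $\mathcal P_t$ be determined by the first $k-t$ letters. Deleting the last $k-j$ letters maps the edges at a vertex of $\Gamma_k$ bijectively to the edges at its image in $\Gamma_j$. So if $f$ depends only on the first $j\ge1$ letters, then $Mf$ depends only on the first $j-1$. This is (D).
\end{proof}

\begin{example}
With $\nu=32$ and $d=2$, the average is reached in $1.25\log_\nu N$ steps, and every step removes more than $17\%$ of the norm of the disagreement. With $r=2$ the contraction factor is below $(1+\sqrt2)/\sqrt\nu$, to be compared with the Ramanujan value $2\sqrt{\nu-1}/\nu$.
\end{example}

\section{Stirred de Bruijn strategies}

A fixed $\nu$ has few factorizations, and a prime has none that is of use above. We now divide time instead of dividing the degree. Some steps will \emph{shift} a register, as in the de Bruijn graph, and the others will \emph{stir} it.

Two tools are needed. First, $L$ consecutive stirring steps should contract by nearly $\nu^{-L/2}$, since losing a constant factor per step would spoil the rate. Second, we need a clock that tells the two kinds of steps apart. A periodic counter would create eigenvalues on the unit circle, so the clock has to forget its initial state.

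\subsection{Products of signed matrices}

Let $G_1,\dots,G_L$ be digraphs on a common finite vertex set, with all in-degrees and out-degrees at most $\nu$. We say that they have \emph{unique paths} if, for all $i\le i'$, there is at most one path from any vertex to any vertex that uses one arc of each of $G_i,\dots,G_{i'}$ in this order.

Suppose that every arc $e$ of every $G_i$ has a label $\theta_e\in\Sigma$. For a character $\chi$ of the group $\Sigma$, let $A_i^\chi$ be the adjacency matrix of $G_i$ with entry $\chi(\theta_e)$ on the arc $e$. Put
$$\kappa(L)=(5\sqrt\nu)^{\lceil\log_2(L+1)\rceil},$$
which grows polynomially in $L$.

\begin{lemma}\label{lem:sign}
If $G_1,\dots,G_L$ have unique paths, the labels can be chosen so that, for all nontrivial characters $\chi$,
$$\|A_1^\chi\cdots A_L^\chi\|\le\kappa(L)\,\nu^{L/2}.$$
\end{lemma}

Bounds of this form are known for products of permuted copies of an expander \cite{CM}. Here the graphs are prescribed and only the labels are free.

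\begin{proof}
We show by induction on $h$ that the bound $(5\sqrt\nu)^h\nu^{L/2}$ is attainable whenever $L<2^h$. The empty product is the identity, which settles $L=0$ and hence $h=0$.

Otherwise write $L=p+1+q$ with $p,q<2^{h-1}$, and let $K=(5\sqrt\nu)^{h-1}$. By induction we can label the first $p$ and the last $q$ graphs so that $U^\chi=A_1^\chi\cdots A_p^\chi$ and $V^\chi=A_{p+2}^\chi\cdots A_L^\chi$ have norms at most $K\nu^{p/2}$ and $K\nu^{q/2}$. For an arc $e$ of $G_{p+1}$ from $s$ to $s'$, set
$$u_e^\chi=\frac{U^\chi\1_{\{s\}}}{K\nu^{(p+1)/2}},\qquad
v_e^\chi=\frac{(V^\chi)^*\1_{\{s'\}}}{K\nu^{(q+1)/2}} .$$
Because paths are unique, a column of $U^\chi$ has at most $\nu^p$ nonzero entries, all of modulus one. The same holds for a row of $V^\chi$ with $\nu^q$. So $u_e^\chi$ and $v_e^\chi$ have squared norm at most $1/(\nu K^2)$. The degree bound on $G_{p+1}$ gives
$$\sum_eu_e^\chi(u_e^\chi)^*\preceq I,\qquad\sum_ev_e^\chi(v_e^\chi)^*\preceq I .$$

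Draw labels $\theta_e\in\Sigma$ and signs $\eta_{e,\chi}=\pm1$, all uniformly and independently, and form
$$\xi_e=\bigoplus_{\chi\ne1}\eta_{e,\chi}
\begin{pmatrix}\chi(\theta_e)u_e^\chi\\ v_e^\chi\end{pmatrix}.$$
Then $\|\xi_e\|^2\le\epsilon:=2/K^2$. The signs and the numbers $\chi(\theta_e)$ have mean zero. Hence $\sum_e\mathbb{E}\,\xi_e\xi_e^*$ is block diagonal, and its $2(\nu-1)$ blocks are the sums displayed above. Complete it to the identity by adding finitely many deterministic vectors, each supported on a single block and of squared norm at most $\epsilon$.

By Lemma \ref{lem:MSS}, for some outcome the sum of all the rank-one matrices has norm at most $(1+\sqrt\epsilon)^2$. Its principal submatrix for the character $\chi$ is
$$\begin{pmatrix}I&Z^\chi\\(Z^\chi)^*&I\end{pmatrix},\qquad
Z^\chi=\frac{U^\chi A_{p+1}^\chi V^\chi}{K^2\nu^{(L+1)/2}},$$
which has norm $1+\|Z^\chi\|$. So $\|Z^\chi\|\le2\sqrt\epsilon+\epsilon\le5/K$, that is, $\|A_1^\chi\cdots A_L^\chi\|\le5\sqrt\nu\,K\nu^{L/2}$.
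\end{proof}

\subsection{Markers}

Given a set $\mathcal F\subset\Sigma^w$, we say that a position in a word is \emph{marked} if the $w$ letters ending there form an element of $\mathcal F$. The next lemma is a counting form of Krieger's marker lemma \cite{Kri}, \cite[Section 10.1]{LM}, and the proof follows his greedy argument.

\begin{lemma}\label{lem:marker}
For every $P\ge2$ there are $w$ and $\mathcal F\subset\Sigma^w$ such that
\begin{itemize}
\item[(i)] distinct marked positions are at least $P$ apart;
\item[(ii)] for every $\ell$ and every word of length at least $w$, there are at most $\nu^w$ ways to append $\ell$ letters so that none of the $\ell$ new positions is marked.
\end{itemize}
\end{lemma}

\begin{proof}
Call a word of length $2P$ \emph{periodic} if it has a period less than $P$. A word $s$ of length $2P-1$ has at most one periodic extension by a final letter. Indeed, if $sa$ has period $p<P$ and $sa'$ has period $p'<P$, then
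$$a=s_{2P-p}=s_{2P-p-p'}=s_{2P-p'}=a'.$$

List the non-periodic words of length $2P$ as $\omega_1,\dots,\omega_q$. We flag positions of a two-sided infinite sequence in $q$ rounds. In round $j$, flag every position where an occurrence of $\omega_j$ ends, unless a position at distance less than $P$ was flagged in an earlier round. Two occurrences of $\omega_j$ are at least $P$ apart, and therefore so are any two flags.

Whether a position is flagged depends only on the letters within distance $h=(q+1)P$ of it. Declare $i$ marked when $i-h$ is flagged. This defines a set $\mathcal F$ with $w=2h+1$. Every finite word extends to an infinite sequence, so (i) holds.

For (ii), number the new positions $1,\dots,\ell$ and suppose that none is marked. Then there is no flag in $[1-h,\ell-h]$. For $1\le i\le\ell-h-P$ there is thus no flag at distance less than $P$ from $i$, and the $2P$ letters ending at $i$ must form a periodic word. So the letter at $i$ is determined by the preceding ones. At most $h+P\le w$ letters remain free.
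\end{proof}

\subsection{Definition of the strategy}

Fix $\nu\ge2$, $\rho\in(\nu^{-1/2},1)$ and $\tau>\tau^*(\rho)$. Write $\rho=\nu^{-\alpha/2}$. Then $\tau^*(\rho)=1/(1-\alpha)$, so we can pick $\beta$ with $\alpha<\beta<1-1/\tau$. We choose the following integers in order.
\begin{enumerate}
\item $Q$ is so large that $L=\lfloor(1-1/\tau)Q\rfloor$ is positive and
\begin{equation}\label{eq:Q}
\kappa(L)\,\nu^{-L/2}\le\nu^{-\beta Q/2}.
\end{equation}
\item $P\ge2$ satisfies $\big(Q+2\log_\nu(P+1)\big)/P\le(\beta-\alpha)/2$. Lemma \ref{lem:marker} then provides $w$ and $\mathcal F$.
\item $R$ is a multiple of $Q$ with $w/R\le(\beta-\alpha)/2$.
\item $m$ is any integer with $m\ge R+w$.
\end{enumerate}
None of them depends on $N=\nu^k$. For $k\le m$ we use the de Bruijn strategy. From now on $k=m+n$ with $n\ge1$.

An agent is a pair $v=(b,y)$ formed by a \emph{buffer} $b\in\Sigma^m$ and a \emph{register} $y\in\Sigma^n$. Its \emph{clock} $c(b)$ is the least $c\in\{0,\dots,R-1\}$ such that position $m-c$ of $b$ is marked, and is $R$ if there is no such $c$. For $b'=b_2\dots b_ma$ we have
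\begin{equation}\label{eq:clock}
c(b')=\begin{cases}0&\text{if $b'$ ends in a mark,}\\
\min\{c(b)+1,R\}&\text{otherwise.}\end{cases}
\end{equation}
A clock value $c$ is \emph{stirring of phase} $i\in\{1,\dots,L\}$ if $c\equiv Q-L+i-1\pmod Q$. All other values, including $0$ and $R$, are \emph{shifting}.

For $a\in\Sigma$ we define $(b,y)\cdot a=(b',y')$ as follows. The new buffer is $b'=b_2\dots b_ma$. If $c(b')$ is shifting, then
\begin{equation}\label{eq:shift}
y'=b_1y_1\dots y_{n-1}.
\end{equation}
If $c(b')$ is stirring, then
\begin{equation}\label{eq:stir}
y'_j=y_j+\theta_j(ba,\,y_1\dots y_{j-1}),\qquad 1\le j\le n,
\end{equation}
where the $\Sigma$-valued functions $\theta_j$ will be chosen in Lemma \ref{lem:stir}. The \emph{stirred de Bruijn strategy} is
$$(Mf)(v)=\frac1\nu\sum_{a\in\Sigma}f(v\cdot a).$$

\subsection{Consensus time}

\begin{lemma}\label{lem:time}
For any functions $\theta_j$, every row and column of $M$ has exactly $\nu$ nonzero entries, all equal to $1/\nu$. Moreover $M$ is merging in $T=m+\lceil\tau(n+L)\rceil$ steps.
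\end{lemma}

\begin{proof}
Different letters $a$ give different buffers, which proves the claim on rows. For columns, fix $(b',y')$. This determines $a$, the letters $b_2,\dots,b_m$, and the kind of step. In a shifting step $b_1,y_1,\dots,y_{n-1}$ are determined and $y_n$ is free. In a stirring step $b_1$ is free, and for each value of it the triangular system \eqref{eq:stir} has one solution $y$. In both cases there are $\nu$ predecessors.

Next consider the clock values reached in $t$ successive steps, and cut this sequence before every zero. By \eqref{eq:clock}, every piece is a segment of $0,1,\dots,R-1,R,R,\dots$, and all pieces but the first are initial segments. In an initial segment the proportion of stirring values is at most $L/Q$. The first piece exceeds this proportion by at most $L$ values. So at least $(1-L/Q)t-L\ge t/\tau-L$ of the steps are shifting.

Now apply the same letters to two agents. After $m$ steps their buffers agree. From then on, a stirring step preserves any common prefix of their registers, and a shifting step lengthens it by one until it is the whole register. The next $\lceil\tau(n+L)\rceil$ steps include at least $n$ shifts. Hence the two agents coincide after $T$ steps.

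Put two agents in the same cluster of $\mathcal P_t$ if every word of length $t$ sends both to the same agent. We have just proved (C). If $v,v'$ share a cluster of $\mathcal P_{t+1}$, then $v\cdot a$ and $v'\cdot a$ share a cluster of $\mathcal P_t$ for every $a$. This gives (D).
\end{proof}

\subsection{Uniform rate}

We work with complex functions, which does not change the norm of a real matrix. Let $H_0$ be the space of functions that depend only on the buffer. Its orthogonal complement is the orthogonal sum of the spaces
$$H_{j,\chi}=\{\chi(y_j)\,\phi(b,y_1\dots y_{j-1})\},$$
where $1\le j\le n$, $\chi$ is a nontrivial character of $\Sigma$, and $\phi$ ranges over all functions.

Let $\Pi_c$ be the diagonal projection on the agents with clock $c$, and let $M_c=M\Pi_c$. The $(v,v')$ entry of $M_{c_1}\cdots M_{c_t}$ is $\nu^{-t}$ times the number of words that lead from $v$ to $v'$ through the clock values $c_1,\dots,c_t$.

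Each $M_c$ leaves $H_0$ invariant. Let $W$ and $W_c$ be the compressions of $M$ and $M_c$ to $H_0^\perp$. They have norm at most one. By the invariance of $H_0$, a product of the $W_c$ is the compression of the corresponding product of the $M_c$.

We call a \emph{cycle} a sequence of clock values $c,c+1,\dots,c+Q-1$, where $c<R$ is a multiple of $Q$.

\begin{lemma}\label{lem:stir}
The functions $\theta_j$ can be chosen so that every cycle satisfies
$$\|W_cW_{c+1}\cdots W_{c+Q-1}\|\le\nu^{-\beta Q/2}.$$
\end{lemma}

\begin{proof}
Suppose that $\theta_1,\dots,\theta_{j-1}$ have been chosen. For $1\le i\le L$ define a digraph $G_i$ on $\Sigma^m\times\Sigma^{j-1}$. It has an arc from $(b,z)$ to $(b',z')$ for each letter $a$ such that $c(b')$ is stirring of phase $i$, where $z'$ is obtained from $z$ by the first $j-1$ equations of \eqref{eq:stir}.

All degrees are at most $\nu$, as in Lemma \ref{lem:time}. A path of length at most $L\le m$ is determined by its start and its letters, and these letters can be read in the final buffer. So the $G_i$ have unique paths. Their arcs correspond to distinct pairs $(ba,z)$. We define $\theta_j(ba,z)$ to be the label given by Lemma \ref{lem:sign}, and continue in this way up to $j=n$.

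Let $S_i$ be the sum of the $M_c$ over all $c$ of phase $i$. By \eqref{eq:stir}, $S_i$ leaves $H_{j,\chi}$ invariant and acts on $\phi$ as $A_i^\chi/\nu$. Hence $S_1\cdots S_L$ has norm at most $\kappa(L)\nu^{-L/2}$ on every $H_{j,\chi}$, and therefore on $H_0^\perp$.

By \eqref{eq:clock}, a clock value $c'$ with $0<c'<R$ can only follow $c'-1$. Thus, for a cycle starting at $c$,
$$M_{c+Q-L}\cdots M_{c+Q-1}=S_1\cdots S_L\,\Pi_{c+Q-1}.$$
The projection preserves $H_0^\perp$, and the first $Q-L$ factors of the cycle have norm at most one. The claim follows from \eqref{eq:Q}.
\end{proof}

We fix this choice of the $\theta_j$. It remains to account for the steps at which the clock is reset or is stuck at $R$.

\begin{lemma}\label{lem:W}
For all $t\ge0$ we have $\|W^t\|\le C_0\rho^t$, where $C_0=(R+1)(P+1)\nu^{(3Q+w)/2}$.
\end{lemma}

\begin{proof}
Expand $W^t=\sum W_{c_1}\cdots W_{c_t}$. Only sequences that the clock can actually follow contribute. Such a sequence is determined by $c_1$ and by the places of its zeros, which are at least $P$ apart. So there are at most $(R+1)(P+1)^{t/P+1}$ of them.

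Fix one sequence, and let $t_R$ be the number of its terms equal to $R$. These terms form at most $t/R+1$ maximal runs, because the clock passes through $0,\dots,R-1$ between two runs. By Lemma \ref{lem:marker}(ii), $M_R^\ell$ has row sums at most $\nu^{w-\ell}$. Its column sums are at most one. Hence a run of length $\ell$ contributes a factor
$$\|W_R^\ell\|\le\nu^{(w-\ell)/2}.$$

Cut the other $t-t_R$ terms into maximal runs of consecutive increasing values. At most $t/P+1$ of these runs start at zero, and each of them consists of cycles followed by fewer than $Q$ terms. There is at most one other run, at the beginning, and fewer than $2Q$ of its terms lie outside cycles. The sequence therefore contains $g$ disjoint cycles, with
$$gQ\ge t-t_R-Q(t/P+3).$$
Using Lemma \ref{lem:stir} and $\beta<1$, we obtain
\begin{align*}
\|W_{c_1}\cdots W_{c_t}\|^2
&\le\nu^{-\beta gQ-t_R+w(t/R+1)}\\
&\le\nu^{-\beta t+Q(t/P+3)+w(t/R+1)} .
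\end{align*}
Summing the norms over all sequences gives $\|W^t\|\le C_0\nu^{-\alpha't/2}$, where
$$\alpha'=\beta-\frac{Q+2\log_\nu(P+1)}{P}-\frac wR\ge\alpha$$
by the choice of $P$ and $R$.
\end{proof}

Our main result follows.

\begin{proposition}\label{prop:main}
Let $\nu\ge2$, $\nu^{-1/2}<\rho<1$ and $\tau>\tau^*(\rho)$. There is a constant $C$, depending only on $\nu,\rho,\tau$, with the following property. For every $k\ge1$ there is a strategy $M$ of degree $\nu$ on $N=\nu^k$ agents, with all nonzero entries equal to $1/\nu$, that is merging in at most $\tau k+C$ steps and satisfies
$$\|M^t-E\|\le C\rho^t\qquad\text{for all }t\ge0.$$
\end{proposition}

\begin{proof}
Let $k>m$. Since $\tau>1$, Lemma \ref{lem:time} gives $T\le\tau k+\tau L+1$. With respect to $H_0\oplus H_0^\perp$,
$$M-E=\begin{pmatrix}Z&X\\0&W\end{pmatrix},\qquad\|Z\|,\|X\|\le1 .$$
On $H_0$ the matrix $M$ acts as the de Bruijn strategy on $\Sigma^m$, so $Z^m=0$. For $t\ge m$, the only nonzero blocks of $M^t-E=(M-E)^t$ are therefore $W^t$ and $\sum_{i=0}^{m-1}Z^iXW^{t-1-i}$. Lemma \ref{lem:W} yields
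\begin{equation}\label{eq:final}
\|M^t-E\|\le C_1\rho^{t-m},\qquad C_1=C_0/(1-\rho).
\end{equation}
This also holds for $t<m$, since the left side is at most one. For the same reason it holds for the de Bruijn strategy used when $k\le m$. Take $C=\max\{C_1\rho^{-m},\tau L+1\}$.
\end{proof}

\begin{example}
Let $\nu=2$. The uniform rate $0.75$ is compatible with exact consensus in $6\log_2N+O(1)$ steps, and the uniform rate $0.97$ with exact consensus in $1.1\log_2N+O(1)$ steps. No family of degree two has a uniform rate below $2^{-1/2}\approx0.707$.
\end{example}

\section{The quickest possible merging strategy}

In $\ell$ steps the largest cluster can grow by a factor $\nu^\ell$, and it does so in the de Bruijn strategy. We show that if these $\ell$ steps contract by $\sigma$, then small clusters can only grow by a factor of about $\nu^\ell\sigma^2$. The weights may have any sign, and the clusters any sizes.

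\begin{proposition}\label{prop:lower}
Let $M$ be a strategy of degree $\nu$ on any number $N\ge2$ of agents, merging in $T$ steps. If $\|M^\ell-E\|\le\sigma$ for some $\ell\ge1$, then
\begin{equation}\label{eq:lower}
N\le\nu^\ell\sum_{i=0}^{\lceil T/\ell\rceil-1}(\nu^\ell\sigma^2)^i .
\end{equation}
\end{proposition}

\begin{proof}
Set $\mathcal P_t=\mathcal P_T$ for $t>T$, and let $s_t$ be the largest size of a cluster of $\mathcal P_t$. Take a largest cluster $Y$ of $\mathcal P_{t+\ell}$. For each $X\in\mathcal P_t$, the vector $M^\ell\1_X$ has a constant value $\lambda_X$ on $Y$, by (D). These values sum to one. At most $\nu^\ell$ of them are nonzero, as one sees from a single row of $M^\ell$.

Let $U$ be the union of the clusters $X$ with $\lambda_X\ne0$, and let $g$ be the row vector $\1_Y^TM^\ell$. Then $|U|\le\nu^\ell s_t$ and $g\1_U=|Y|$. By the Cauchy--Schwarz inequality,
$$|Y|^2\le\nu^\ell s_t\|g\|^2 .$$
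Splitting $\1_Y$ into its mean and its component orthogonal to $\1$ gives
$$\|g\|^2\le\frac{|Y|^2}{N}+\sigma^2\Big(|Y|-\frac{|Y|^2}{N}\Big).$$
Since $|Y|=s_{t+\ell}$, the two inequalities combine to
$$\frac N{s_t}\le\nu^\ell+\nu^\ell\sigma^2\Big(\frac N{s_{t+\ell}}-1\Big).$$
Iterate this from $t=0$, using $s_0=1$ and $s_t=N$ for $t\ge T$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\nu^{-1/2}<\rho<1$. In a family with uniform rate $\rho$, a strategy that is merging in $T$ steps has
$$T\ge\tau^*(\rho)\log_\nu N-O(\sqrt{\log N}).$$
Hence $\tau^*(\rho)$ is exactly the infimum of the numbers $\tau$ for which some family with uniform rate $\rho$ is merging in $\tau\log_\nu N+O(1)$ steps.
\end{corollary}

\begin{proof}
Apply \eqref{eq:lower} with $\ell=\lceil\sqrt T\rceil$ and $\sigma=C\rho^\ell$. The sum has at most $T$ terms, its ratio $C^2(\nu\rho^2)^\ell$ exceeds one, and all exponents are below $T/\ell$. So
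$$N\le T\,\nu^\ell\,C^{2T/\ell}(\nu\rho^2)^T,$$
and $\log_\nu N\le T/\tau^*(\rho)+O(\sqrt T)$. This gives the bound when $T\le\tau^*(\rho)\log_\nu N$, and otherwise there is nothing to prove. The last statement follows with Proposition \ref{prop:main}.
\end{proof}

In particular, a family that is merging in $(1+o(1))\log_\nu N$ steps has no uniform rate below one. Within this class, the defect seen in Example \ref{ex:dB} is forced by time optimality.

\subsection{Comparison with the de Bruijn strategy}

A uniform rate survives errors on the weights, and it forces expansion. We recall the standard arguments.

\begin{proposition}\label{prop:robust}
Let $M$ be a nonnegative strategy satisfying \eqref{eq:rate} with $\rho<1$.
\begin{itemize}
\item[(i)] If $x(t+1)=(M+\Xi_t)x(t)$, where each $\Xi_t$ has zero row and column sums and norm at most $\delta$, then
$$\|\Delta(t)\|\le C(\rho+C\delta)^t\|\Delta(0)\|.$$
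\item[(ii)] Every set $S$ of at most $N/2$ agents satisfies
$$\sum_{i\in S,\,j\notin S}M_{ij}\ge\frac{(1-\rho)^2}{4C^2}|S|.$$
\end{itemize}
\end{proposition}

\begin{proof}
On $\1^\perp$, the norm $\|f\|_*=\sup_t\rho^{-t}\|M^tf\|$ lies between $\|f\|$ and $C\|f\|$. The induced norms of $M$ and $\Xi_t$ are at most $\rho$ and $C\delta$, which proves (i).

For $f\perp\1$ we have $f=\sum_tM^t(f-Mf)$. Together with $\|Mf\|\le\|f\|$, this gives
$$\frac{(1-\rho)^2}{C^2}\|f\|^2\le\|f-Mf\|^2\le2f^T(I-M)f.$$
Take $f=\1_S-E\1_S$. Then $\|f\|^2\ge|S|/2$, and $f^T(I-M)f$ is the sum in (ii).
\end{proof}

So the graphs of Sections IV and V are expanders whose nontrivial eigenvalues all vanish. They keep a uniform rate below one under all perturbations as in (i) with $\delta<(1-\rho)/C$.

The de Bruijn strategy behaves differently. Replace its generating matrix $\frac1\nu\1\1^T$ by $\frac{1-\delta}{\nu}\1\1^T+\delta I$ in the block Kronecker construction of \cite[Section IV]{DCZ}. This is a perturbation of norm $\delta$ on the same graph. By the corollary proved there, the essential spectral radius becomes $\delta^{1/k}$, which tends to one for every fixed $\delta\in(0,1)$.

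\section{LQR cost}

We finally check that stirring need not harm the average performance. For centred, uncorrelated initial positions of unit variance, the cost considered in \cite{DCZ} is
$$J=\sum_{t\ge0}\Big(\|M^t-E\|_F^2+\gamma\|M^{t+1}-M^t\|_F^2\Big),$$
with $\gamma\ge0$. It is shown in \cite[Section VI]{DCZ} that, for the de Bruijn strategy, $J/N$ tends to
$$j_\gamma=\frac{\nu+\gamma(\nu+1)}{\nu-1}.$$

\begin{proposition}\label{prop:lqr}
Let $\varepsilon>0$. If $C$ may also depend on $\varepsilon$, the strategies of Proposition \ref{prop:main} can be chosen so that $J\le(1+\varepsilon)j_\gamma N$ for all large $k$ and all $\gamma\ge0$.
\end{proposition}

\begin{proof}
Let $k>m$. For $t\le m$, different words of length $t$ lead from a given agent to different buffers, so $\|M^t\|_F^2=N\nu^{-t}$. As $M$ is nonnegative, it follows that for $t<m$
\begin{align*}
\|M^t-E\|_F^2&\le N\nu^{-t},\\
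\|M^{t+1}-M^t\|_F^2&\le N(\nu^{-t}+\nu^{-t-1}).
\end{align*}
These terms contribute at most $j_\gamma N$ to $J$.

For $t\ge m$, write $M^t-E=M^m(M^{t-m}-E)$. By \eqref{eq:final} and $\|M^s-E\|\le1$,
$$\sum_{t\ge m}\|M^t-E\|_F^2\le N\eta,\qquad
\eta=\nu^{-m}\Big(m+\frac{C_1^2}{1-\rho^2}\Big).$$
By the triangle inequality, the terms with $t\ge m$ contribute at most $(1+4\gamma)N\eta\le4\eta j_\gamma N$. Since $C_1$ does not depend on $m$, we can take $m$ so large that $4\eta\le\varepsilon$.
\end{proof}

The two strategies differ when the expectation is replaced by the worst case over $\|x(0)\|=1$. The cost of the stirred strategy is then at most $(1+4\gamma)C^2/(1-\rho^2)$ for every $N$. That of the de Bruijn strategy is at least $\log_\nu N$, by Example \ref{ex:dB}.

\section{Conclusions}

For every degree $\nu\ge2$ and every size $\nu^k$, exact averaging in logarithmic time can be combined with any uniform rate above the limit $\nu^{-1/2}$. This takes one matrix with equal weights, and increases the asymptotic LQR cost of the de Bruijn strategy by an arbitrarily small fraction. Among merging strategies, the price in time of the rate $\rho$ is the factor $1/\log_\nu(\nu\rho^2)$.

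The following questions remain open.
\begin{itemize}
\item Does Corollary \ref{cor:sharp} hold for all deadbeat strategies? In particular, can a family of fixed degree with $M^k=E$ and $N=\nu^k$ have a uniform rate below one?
\item Is the infimum in Corollary \ref{cor:sharp} attained?
\item Can the stirred strategies be made explicit, with moderate constants? The buffer length in our proof is exponential in $P$, and $C$ is exponential in the buffer length.
\end{itemize}

\end{document}
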